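\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\begin{center}
\LARGE\textsf{The logarithmic Sobolev inequality for $\cL^p$ perturbations with curvature bounded from above}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\sigma$ be a probability measure on $\R^n$ whose potential has Hessian at least $K>0$, and let $\rho=\xi\sigma$ be a probability measure whose potential has Hessian at most $L$, where $L\geq K$. We prove that $\rho$ satisfies a dimension-free logarithmic Sobolev inequality if $\xi\in\cL^p(\sigma)$ and $L<2K(1-\frac1p)$. The same holds if $\xi\in\cL^p(\sigma)$, $1/\xi\in\cL^q(\sigma)$ with $p>1$, $q\geq1$ and
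$(\frac1p+\frac1q)(\frac LK-1+\frac1p)<(1-\frac1p)^2$.
No bound on $\nabla\log\xi$ and no lower bound on the curvature of $\rho$ are needed. When both conditions fail there is a counterexample on the line. We also treat any reference measure that satisfies a logarithmic Sobolev inequality and has curvature bounded below. In that case a curvature bound for $\rho$ from either side suffices, provided $\xi$ and $1/\xi$ have moments of an explicit order. On an abstract Wiener space, the results cover all log-convex densities in $\cL^p$ with $p>2$. They also show that the Ornstein--Uhlenbeck flow gives a logarithmic Sobolev inequality to every probability density in $\cL^r$, $r>1$, after the time $\frac12\log\frac{2r-1}{r-1}$, which cannot be lowered.
\end{abstract}

\section{Introduction}

In 1985 Bakry and \'Emery \cite{BE} showed that a probability measure $\sigma=e^{-U_0}dx$ on $\R^n$ with $\nabla^2U_0\geq K>0$ satisfies the logarithmic Sobolev inequality
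\begin{equation}\label{lsi}
\Ent_\sigma(f^2):=\int f^2\log\frac{f^2}{\int f^2d\sigma}\,d\sigma\leq 2C\int|\nabla f|^2d\sigma
\end{equation}
with $C=1/K$. We write $\CLS(\sigma)$ for the best constant in (\ref{lsi}). Jensen's inequality turns (\ref{lsi}) into the inequalities of Beckner's type \cite{Beckner,LO}
\begin{equation}\label{beckner}
\int f^2d\sigma-\Big(\int|f|^sd\sigma\Big)^{\frac2s}\leq 2C(2-s)\int|\nabla f|^2d\sigma,\qquad 1\leq s\leq2,
\end{equation}
whose first member is the Poincar\'e inequality.

One would like to know which perturbations $\rho=\xi\sigma$ keep (\ref{lsi}), with a constant that does not depend on $n$. It is enough that $\log\xi$ be bounded (Holley and Stroock \cite{HS}). It is also enough that $|\nabla\log\xi|^2$ have a sufficiently high exponential moment (Aida and Shigekawa \cite{AS}; see \cite{CG} for quantitative versions and \cite{BP,Gw} for the Lipschitz case). An $\cL^p$ bound on $\xi$ alone yields Gaussian concentration, but not (\ref{lsi}). Concentration does imply (\ref{lsi}) when the curvature of $\rho$, by which we mean the Hessian of its potential, is not too negative. This is due to Wang \cite{Wang} and, in dimension-free form, to E.~Milman \cite{Milman}. Barthe and Milman \cite{BM} deduced from it a transference principle under $\cL^p$ bounds on $\xi$, which is the closest earlier result to ours.

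\medskip

\noindent Da Pelo, Lanconelli and Stan \cite{DLS} considered measures $\rho=\mu\star\nu$ on an abstract Wiener space, where $\mu$ is the Gaussian measure. Their hypothesis is a condition on the density $d\rho/d\mu$ which places it in an $\cL^p$ space. They obtained a version of (\ref{beckner}) involving Wick-type products, and pointed out that in its Poincar\'e form it is weaker than the classical inequality. The curvature of such a measure can be arbitrarily negative, so the principle of \cite{BM} does not apply. The logarithmic Sobolev inequalities for convolutions in \cite{Z,WW,BGMZ,CCN} assume instead that $\nu$ has bounded support or Gaussian moments. A convolution measure does, however, always have curvature bounded from \emph{above}. This suggests the question studied here: can an upper bound on the curvature, together with integrability of the density, replace the usual lower bound?

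\medskip

\noindent We show that it can, and we determine exactly when. Suppose that $\sigma$ has curvature at least $K>0$ and that $\rho=\xi\sigma$ has curvature at most $L\geq K$. Let $p>1$ and $q\geq1$, and take norms with respect to $\sigma$. Theorem \ref{main} states that
\begin{align}
\CLS(\rho)&\leq \frac{C}{K}\,\|\xi\|_p^{C}
&&\text{if}\quad L<2K\Big(1-\frac1p\Big),\label{one}\\
\CLS(\rho)&\leq \frac{C}{K}\big(\|\xi\|_p\|1/\xi\|_q\big)^{C}
&&\text{if}\quad\Big(\frac1p+\frac1q\Big)\Big(\frac LK-1+\frac1p\Big)<\Big(1-\frac1p\Big)^2,\label{two}
\end{align}
where $C$ depends only on $L/K$ and the exponents. If both conditions fail, even with equality, then $\CLS(\rho)$ can be infinite for $n=1$ with both norms finite (Proposition \ref{sharp}). We do not try to optimize the power $C$.

Theorem \ref{general} extends this to any $\sigma$ with $\CLS(\sigma)\leq C_0$ and curvature at least $-L$, where $L\geq1/C_0$. If the curvature of $\rho$ is at most $L$, or at least $-L$, then moments of order $72\,C_0L$ for $\xi$ and $1/\xi$ control $\CLS(\rho)$. Thus, under a one-sided curvature bound, boundedness of $\log\xi$ in the Holley--Stroock principle can be relaxed to exponential integrability. The order $C_0L$ is optimal up to the numerical factor.

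On Wiener space we obtain (\ref{lsi}) for all semi-log-convex densities that meet the condition in (\ref{one}) or (\ref{two}). Convolution measures with density in $\cL^p$, $p>2$, are a special case. Another consequence is the optimal time after which the Ornstein--Uhlenbeck flow creates (\ref{lsi}) from an $\cL^r$ density.

\medskip

\noindent These results cannot be reached through concentration, as those of \cite{BM} are. Proposition \ref{conc} gives measures with curvature at most $1+o(1)$, almost optimal Gaussian concentration and unbounded Poincar\'e constants. We work instead on the Hilbert space of adapted drifts of a Brownian motion. Relative entropy lifts to a functional on that space which inherits both upper and lower curvature bounds. We compare the two lifted entropies along a line that starts at the drift of $\sigma$ and continues beyond the drift of the test measure.

The representation of entropy by drifts goes back to F\"ollmer \cite{Follmer}, and its use for functional inequalities to Borell \cite{Borell} and Lehec \cite{Lehec}. The idea of lengthening the F\"ollmer drift in order to exploit semi-log-convexity appears in the work of Eldan and Lee \cite{EL} on Talagrand's convolution conjecture. The passage to general reference measures uses the Gaussian conditioning analysed in \cite{CCSW}.

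\medskip

\noindent Section 2 fixes the notation and recalls the known facts that we use. Section 3 proves (\ref{one}) and (\ref{two}), and then turns to general reference measures, to the counterexamples and to Wiener space.

\section{Framework}

Our general reference for functional inequalities is \cite{BGL}. The standard Gaussian measure on $\R^n$ is denoted by $\gamma$, and $p'=p/(p-1)$.

\subsection{Curvature bounds and relative entropy}

Let $\rho=e^{-U}dx$ be a probability measure with $U:\R^n\to\R$. It has \emph{curvature at most} $L$ if $\frac L2|x|^2-U$ is convex, and \emph{curvature at least} $K$ if $U-\frac K2|x|^2$ is convex. No further smoothness is assumed. By H\"older's inequality, sums and integrals of log-convex functions are log-convex. Hence mixtures of measures with curvature at most $L$ have curvature at most $L$. In particular, any convolution with $N(0,sI)$ has curvature at most $1/s$.

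Test functions belong to $C_b^1$, the bounded $C^1$ functions with bounded gradient, and we put $\cE(f):=\int|\nabla f|^2d\rho$. The relative entropy is $\KL(Q|P):=\int\log\frac{dQ}{dP}\,dQ$. It satisfies
\begin{equation}\label{gibbs}
\int\varphi\,dQ\leq\KL(Q|P)+\log\int e^{\varphi}dP,
\end{equation}
and $\varphi^+$ is $Q$-integrable whenever the right-hand side is finite.

Let $\rho=\xi\sigma$. Unless stated otherwise, $\|\cdot\|_p$ is the norm of $\cL^p(\sigma)$. By Jensen's inequality, $\|\xi\|_p\geq1$ and $\|1/\xi\|_q\geq1$. If these norms and $\KL(Q|\sigma)$ are finite, then (\ref{gibbs}) with $\varphi=p\log\xi$ and $\varphi=-q\log\xi$ gives
\begin{equation}\label{compare}
\Big(1-\frac1p\Big)\KL(Q|\sigma)-\log\|\xi\|_p\leq\KL(Q|\rho)\leq\Big(1+\frac1q\Big)\KL(Q|\sigma)+\log\|1/\xi\|_q .
\end{equation}

We use three known results.
\begin{itemize}
\item[(F1)] If $\sigma$ has curvature at least $K>0$, then $\CLS(\sigma)\leq1/K$. Moreover, the Gaussian isoperimetric inequality for $\sigma$ \cite{BL} gives
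\begin{equation}\label{cheeger}
\int|f-\mathrm{med}_\sigma f|\,d\sigma\leq\Theta\int|\nabla f|\,d\sigma,\qquad f\in C_b^1,
\end{equation}
with $\Theta^2=\pi/(2K)$. Here $\mathrm{med}_\sigma f$ is a median of $f$.
\item[(F2)] Suppose that $\Ent_\rho(f^2)\leq2A\,\cE(f)+A'\int f^2d\rho$ and $\mathrm{Var}_\rho(f)\leq C_P\,\cE(f)$ for all $f\in C_b^1$. Then $\CLS(\rho)\leq A+(1+A'/2)C_P$ \cite[Proposition 5.1.3]{BGL}.
\item[(F3)] If $\CLS(\sigma)\leq C_0$ and $\gamma_t=N(0,tI)$, then for every $Q$
\[
\KL(Q\star\gamma_t\,|\,\sigma\star\gamma_t)\leq\frac{C_0}{C_0+t}\,\KL(Q|\sigma).
\]
This follows from de Bruijn's identity and $\CLS(\sigma\star\gamma_s)\leq C_0+s$; see \cite{CCSW}.
\end{itemize}

\subsection{The space of drifts}

Let $(B_t)_{0\leq t\leq1}$ be a standard Brownian motion in $\R^n$, with its augmented filtration $(\mathcal F_t)$. Let $\mathcal U$ be the Hilbert space of progressively measurable processes $z$ with $\|z\|^2:=\E\int_0^1|z_t|^2dt<\infty$. Set
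\[
\bar z:=\int_0^1z_t\,dt,\qquad X^z:=B_1+\bar z,
\]
so that $\E|\bar z|^2\leq\|z\|^2$. The law of $X^z$ has relative entropy at most $\frac12\|z\|^2$ with respect to $\gamma$ \cite{Follmer,Lehec}. Together with (\ref{gibbs}) this gives
\begin{equation}\label{variational}
\E\varphi(X^z)\leq\frac12\|z\|^2+\log\int e^\varphi d\gamma,\qquad z\in\mathcal U .
\end{equation}

We need the optimal drifts of several measures to be defined on the same Brownian motion.

\begin{lemma}\label{follmer}
Let $Q=F\gamma$ be a probability measure with $\KL(Q|\gamma)<\infty$ and $\int e^{s|x|}dQ<\infty$ for all $s$. There is $u\in\mathcal U$, called the \emph{drift of} $Q$, such that $X^u$ has law $Q$ and $\frac12\|u\|^2=\KL(Q|\gamma)$. If $F$ is Lipschitz and $\nabla\log F\in\cL^2(Q)$, then
\begin{equation}\label{martingale}
\langle u,h\rangle=\E\big[\nabla\log F(X^u)\cdot\bar h\big],\qquad h\in\mathcal U .
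\end{equation}
\end{lemma}

\begin{proof}
Put $F_t(x)=\E F(x+B_{1-t})$. Weight the Wiener measure by the value of $F$ at the endpoint of the path. By F\"ollmer's theorem \cite{Follmer,Lehec}, the coordinate process is then a weak solution of
\[
dX_t=\nabla\log F_t(X_t)\,dt+dB_t,\qquad X_0=0 .
\]
Moreover $X_1$ has law $Q$, and $\frac12\E\int_0^1|\nabla\log F_t(X_t)|^2dt=\KL(Q|\gamma)$.

The exponential moments make $\nabla\log F_t$ locally Lipschitz, uniformly for $t\leq t_0<1$. Hence pathwise uniqueness holds on $[0,1)$, and the Yamada--Watanabe theorem provides a strong solution. It extends to $t=1$ because its drift has finite energy. We take $u_t=\nabla\log F_t(X_t)$.

The processes $X$ and $B$ generate the same filtration. Given $\mathcal F_t$, the law of $X_1$ has density $F/F_t(X_t)$ with respect to $N(X_t,(1-t)I)$. If $F$ is Lipschitz, then $\nabla F=0$ almost everywhere on $\{F=0\}$, and so
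\[
\E[\nabla\log F(X_1)\,|\,\mathcal F_t]=\frac{\nabla F_t(X_t)}{F_t(X_t)}=u_t .
\]
Since $h$ is adapted, (\ref{martingale}) follows.
\end{proof}

\section{Main results}

In the first three propositions, $\sigma$ has curvature at least $1$, $\rho=\xi\sigma$ has curvature at most $L=1+\beta$ with $\beta\geq0$, and $\xi\in\cL^p(\sigma)$ for some $p>1$. Write
\[
\sigma=e^{-\Psi}\gamma,\qquad\rho=e^{V}\gamma,\qquad\xi=e^{V+\Psi}.
\]
Then $\Psi$ and $V+\frac\beta2|x|^2$ are convex. Since $\Psi$ lies above an affine function, $\sigma$ satisfies the assumptions of Lemma \ref{follmer}. So does $\rho$, by H\"older's inequality and the identity $V=\log\xi-\Psi$.

We lift the two relative entropies to $\mathcal U$ by setting
\[
J_\sigma(z):=\frac12\|z\|^2+\E\Psi(X^z),\qquad J_\rho(z):=\frac12\|z\|^2-\E V(X^z).
\]
If $u$ is the drift of $Q$, then $J_\sigma(u)=\KL(Q|\sigma)$ and $J_\rho(u)=\KL(Q|\rho)$. The next proposition shows that the hypotheses on $\sigma$ and $\rho$ survive the lifting.

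\begin{proposition}\label{lift}
The functionals $J_\sigma$ and $J_\rho$ are finite and non negative. For $z\in\mathcal U$ and $q>0$,
\begin{equation}\label{sandwich}
\Big(1-\frac1p\Big)J_\sigma(z)-\log\|\xi\|_p\leq J_\rho(z)\leq\Big(1+\frac1q\Big)J_\sigma(z)+\log\|1/\xi\|_q .
\end{equation}
If $v$ is the drift of $\sigma$ and $c>0$, then
\begin{align}
J_\sigma(z)&\geq\frac12\|z-v\|^2,\label{growth}\\
J_\sigma\big(z+c(z-v)\big)&\geq(1+c)J_\sigma(z)+\frac{c(1+c)}2\|z-v\|^2.\label{extrapolate}
\end{align}
If $f\in C^1$ has compact support, $\int f^2d\rho=1$ and $u$ is the drift of $f^2\rho$, then
\begin{equation}\label{smooth}
J_\rho(u+h)\leq J_\rho(u)+2\sqrt{\cE(f)}\,\|h\|+\frac L2\|h\|^2,\qquad h\in\mathcal U .
\end{equation}
\end{proposition}

\begin{proof}
Both $V$ and $\Psi$ are bounded below by a multiple of $-(1+|x|^2)$, so the negative parts of $V(X^z)$ and $\Psi(X^z)$ are integrable. Apply (\ref{variational}) to $\varphi=pV+(p-1)\Psi$, for which $\int e^\varphi d\gamma=\|\xi\|_p^p$. This shows that $V(X^z)$ and $\Psi(X^z)$ are integrable and that
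\[
pJ_\rho(z)-(p-1)J_\sigma(z)\geq-p\log\|\xi\|_p,
\]
which is the first half of (\ref{sandwich}). The choice $\varphi=-qV-(q+1)\Psi$ gives the second half. The choices $\varphi=V$ and $\varphi=-\Psi$ give $J_\rho\geq0$ and $J_\sigma\geq0$.

The map $z\mapsto X^z$ is affine, so $J_\sigma-\frac12\|\cdot\|^2$ is convex. Since $J_\sigma(v)=0$, for $0<s<1$ we get
\[
0\leq J_\sigma\big(v+s(z-v)\big)\leq sJ_\sigma(z)-\frac{s(1-s)}2\|z-v\|^2 .
\]
Dividing by $s$ and letting $s\to0$ proves (\ref{growth}). Taking $s=1/(1+c)$, with $z+c(z-v)$ in place of $z$, proves (\ref{extrapolate}).

For the last claim, the density $F=f^2e^V$ is Lipschitz, and $\nabla\log F=2\nabla f/f+\nabla V$ is in $\cL^2(f^2\rho)$. The function $V$ is almost surely differentiable at $X^u$, and
\[
V(X^u+\bar h)\geq V(X^u)+\nabla V(X^u)\cdot\bar h-\frac\beta2|\bar h|^2 .
\]
Therefore, by (\ref{martingale}),
\begin{align*}
J_\rho(u+h)-J_\rho(u)&\leq\langle u,h\rangle+\frac12\|h\|^2-\E[\nabla V(X^u)\cdot\bar h]+\frac\beta2\E|\bar h|^2\\
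&\leq\E\Big[\frac{2\nabla f}{f}(X^u)\cdot\bar h\Big]+\frac L2\|h\|^2 .
\end{align*}
Since $\E|(\nabla f/f)(X^u)|^2\leq\cE(f)$, the Cauchy--Schwarz inequality gives (\ref{smooth}).
\end{proof}

Inequality (\ref{smooth}) says that $J_\rho$ grows slowly around $u$ when $\cE(f)$ is small. On the other hand, (\ref{extrapolate}) forces $J_\sigma$ to grow quickly as we move away from $v$, and (\ref{sandwich}) ties the two functionals together. To compare the two rates, set
\begin{equation}\label{parameters}
a:=\frac1p,\qquad b:=\frac1q,\qquad c:=\frac{1-a}{\beta+a},\qquad\delta:=\frac{(1-a)^2}{\beta+a}-a-b .
\end{equation}

\begin{proposition}\label{key}
Assume that $\delta>0$ and $m:=\log(\|\xi\|_p\|1/\xi\|_q)<\infty$. Then for every $f\in C_b^1$ with $\int f^2d\rho=1$,
\begin{equation}\label{keyineq}
\KL(f^2\rho\,|\,\sigma)\leq\frac{2m}{\delta}+\frac{8c^2}{\delta^2}\,\cE(f).
\end{equation}
\end{proposition}

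\begin{proof}
By smooth cut-offs and the lower semicontinuity of relative entropy, we may assume that $f$ has compact support. Let $u$ and $v$ be the drifts of $f^2\rho$ and $\sigma$. Put
\[
\ell:=J_\sigma(u)=\KL(f^2\rho\,|\,\sigma),\qquad d:=\|u-v\|,\qquad z:=u+c(u-v).
\]
The first half of (\ref{sandwich}) and (\ref{extrapolate}) give
\[
J_\rho(z)\geq(1-a)\Big((1+c)\ell+\frac{c(1+c)}2d^2\Big)-\log\|\xi\|_p .
\]
Inequality (\ref{smooth}) and the second half of (\ref{sandwich}) give
\[
J_\rho(z)\leq(1+b)\ell+\log\|1/\xi\|_q+2c\sqrt{\cE(f)}\,d+\frac L2c^2d^2 .
\]
Our choice of $c$ makes $(1-a)(1+c)=Lc$, so the terms in $d^2$ cancel when we compare these bounds. Also $(1-a)(1+c)-(1+b)=\delta$, and $d\leq\sqrt{2\ell}$ by (\ref{growth}). We are left with
\[
\delta\ell\leq m+2c\sqrt{2\ell\,\cE(f)}\leq m+\frac\delta2\,\ell+\frac{4c^2}\delta\,\cE(f),
\]
and (\ref{keyineq}) follows.
\end{proof}

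If $\sigma$ has curvature at least $K>0$ and $\rho$ has curvature at most $L\geq K$, we apply Proposition \ref{key} to their images under $x\mapsto\sqrt Kx$. Then (\ref{keyineq}) holds with $\beta=L/K-1$ and with $\cE(f)/K$ in place of $\cE(f)$.

Some negative moments of $\xi$ are automatically finite. For $\sigma=\gamma$ and $\beta=0$ this is related to the small deviation inequality of Paouris and Valettas \cite{PV}.

\begin{proposition}\label{negative}
If $b=1/q>\beta$, then
\[
\log\|1/\xi\|_q\leq\frac{(1+\beta)(1+b)}{b-\beta}\;p'\log\|\xi\|_p .
\]
\end{proposition}

\begin{proof}
Let $v_0$ be the drift of $\rho$, so that $J_\rho(v_0)=0$. The functional
\[
G(h):=J_\rho(v_0+h)-\frac L2\|h\|^2
\]
is concave, because $V+\frac\beta2|x|^2$ is convex and $\E|\bar h|^2\leq\|h\|^2$. For $t>0$ concavity and $J_\rho\geq0$ give
\[
0=(1+t)G(0)\geq tG(h)+G(-th)\geq tG(h)-\frac L2t^2\|h\|^2 .
\]
Letting $t\to0$ shows that $G\leq0$.

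By (\ref{sandwich}), $J_\sigma(v_0)\leq R:=p'\log\|\xi\|_p$. Using (\ref{growth}) at $z$ and at $v_0$, we obtain
\[
J_\rho(z)\leq\frac L2\|z-v_0\|^2\leq L\big(\sqrt{J_\sigma(z)}+\sqrt R\big)^2\leq(1+b)J_\sigma(z)+\frac{L(1+b)}{1+b-L}\,R .
\]
Now let $z$ be the drift of $Q=Z_N^{-1}\xi^{-q}\mathbf 1_{\{|x|\leq N\}}\sigma$, where $Z_N$ is the normalizing constant. A direct computation gives
\[
\KL(Q|\rho)=(1+b)\KL(Q|\sigma)+b\log Z_N .
\]
Hence $b\log Z_N\leq L(1+b)R/(b-\beta)$, and we let $N\to\infty$.
\end{proof}

It remains to remove the additive constant in (\ref{keyineq}). This step uses no curvature assumption.

\begin{proposition}\label{tight}
Let $\rho=\xi\sigma$, where $\sigma$ satisfies (\ref{cheeger}) with some constant $\Theta$ and $\xi\in\cL^p(\sigma)$ for some $p>1$. Suppose that $\|1/\xi\|_q\leq e^m$ for some $q\geq1$, and that
\[
\KL(f^2\rho\,|\,\sigma)\leq A_1\cE(f)+A_2
\]
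for all $f\in C_b^1$ with $\int f^2d\rho=1$. Then
\[
\CLS(\rho)\leq(2A_1+e^2\Theta^2)\,e^{3A_2+3m/2}.
\]
\end{proposition}

\begin{proof}
Let $f\in C_b^1$ satisfy $\mathrm{med}_\sigma f=0$ and $\int f^2d\rho=1$, and put $Q=f^2\rho$. By Jensen's inequality,
\[
\int|f|\,d\sigma=\int\frac{dQ}{|f|\,\xi}\geq\exp\Big(\frac12\KL(Q|\rho)-\KL(Q|\sigma)\Big)\geq e^{-A_1\cE(f)-A_2}.
\]
By (\ref{cheeger}) and the Cauchy--Schwarz inequality,
\[
\Big(\int|f|\,d\sigma\Big)^2\leq\Theta^2\,\cE(f)\int\frac{d\sigma}\xi\leq\Theta^2e^m\,\cE(f).
\]
Thus either $A_1\cE(f)\geq1$ or $\Theta^2e^{2+2A_2+m}\cE(f)\geq1$. Since the variance of any function is at most its mean square distance from a constant, $\rho$ satisfies the Poincar\'e inequality with
\[
C_P\leq(A_1+e^2\Theta^2)\,e^{2A_2+m}.
\]
By (\ref{compare}), every $f\in C_b^1$ with $\int f^2d\rho=1$ also satisfies $\Ent_\rho(f^2)\leq2A_1\cE(f)+2A_2+m$. We conclude by (F2) and the bound $1+A_2+m/2\leq e^{A_2+m/2}$.
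\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $\sigma$ and $\rho=\xi\sigma$ be probability measures on $\R^n$. Assume that $\sigma$ has curvature at least $K>0$, that $\rho$ has curvature at most $L\geq K$, and that $\xi\in\cL^p(\sigma)$ with $p>1$.
\begin{itemize}
\item[(i)] If $L<2K(1-1/p)$, then
\[
\CLS(\rho)\leq\frac CK\,\|\xi\|_p^C,
\]
where $C$ depends only on $p$ and $L/K$.
\item[(ii)] If $1/\xi\in\cL^q(\sigma)$ with $q\geq1$, and
\[
\Big(\frac1p+\frac1q\Big)\Big(\frac LK-1+\frac1p\Big)<\Big(1-\frac1p\Big)^2,
\]
then, with $c$ and $\delta$ given by (\ref{parameters}) for $\beta=L/K-1$,
\[
\CLS(\rho)\leq\frac1K\Big(12+\frac{16c^2}{\delta^2}\Big)\big(\|\xi\|_p\|1/\xi\|_q\big)^{\frac6\delta+\frac32}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{special}
For $L=K$ the condition in (i) is $p>2$. For $p=q$ and $\kappa=L/K$, the condition in (ii) is $p>\kappa+\sqrt{\kappa^2+1}$. In particular, part (ii) applies to every value of $L$ when $\log\xi$ has all exponential moments.
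\end{remark}

\begin{proof}
By scaling we may take $K=1$. The condition in (ii) says that $\delta>0$. We combine Propositions \ref{key} and \ref{tight}, with $A_1=8c^2/\delta^2$, $A_2=2m/\delta$ and $\Theta^2=\pi/2$. Since $e^2\pi/2<12$, this proves (ii).

The condition in (i) says that $a+\beta<1-a$. We can therefore choose $b\in(\beta,1)$, depending only on $p$ and $\beta$, such that $(a+b)(a+\beta)<(1-a)^2$. With $q=1/b$, Proposition \ref{negative} bounds $\|1/\xi\|_q$ by a power of $\|\xi\|_p$, and (ii) applies.
\end{proof}

\begin{remark}
The hypotheses do not control $\nabla\log\xi$. For $n\geq3$ define $a_n>0$ by $N(0,1)([a_n,\infty))=1/n$, and let $Z=a_n(\max_ix_i-a_n)$. Under $\gamma$ we have $\gamma(Z>s)\leq e^{-s}$ for $s\geq0$, and $\gamma(Z\geq0)\geq1/2$. Fix $0<\theta<1/2$ and $2<p<1/\theta$. The probability density $\xi\propto e^{\theta Z}$ is log-convex and satisfies $\|\xi\|_p\leq2(1-p\theta)^{-1/p}$. Hence $\CLS(\xi\gamma)$ is bounded uniformly in $n$, although $|\nabla\log\xi|=\theta a_n\to\infty$ almost everywhere.
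\end{remark}

\subsection{Reference measures that are not log-concave}

Conditioning on a noisy observation makes any measure with curvature bounded below strongly log-concave. This lets us apply Proposition \ref{key} locally.

\begin{theorem}\label{general}
Let $\sigma$ be a probability measure on $\R^n$ with $\CLS(\sigma)\leq C_0$ and curvature at least $-L$, where $\kappa:=C_0L\geq1$. Let $\rho=\xi\sigma$ be a probability measure whose curvature is either at most $L$ or at least $-L$. If $\xi$ and $1/\xi$ belong to $\cL^p(\sigma)$ with $p\geq72\kappa$, then
\[
\CLS(\rho)\leq550\,\kappa\,C_0\,\big(\|\xi\|_p\|1/\xi\|_p\big)^{110\kappa}.
\]
\end{theorem}

\begin{proof}
Put $t=1/(5L)$, $\Lambda=1+C_0/t\leq6\kappa$ and $m=\log(\|\xi\|_p\|1/\xi\|_p)$. For a probability measure $P$, write $\hat P=P\star\gamma_t$, and let $P_y\propto e^{-|x-y|^2/2t}P$. Thus $P_y$ is the law of $X\sim P$ given that $Y:=X+\sqrt t\,G$ equals $y$, where $G\sim\gamma$ is independent of $X$. Each $\sigma_y$ has curvature at least $4L$.

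\emph{Step 1: a local inequality.} Let $f\in C_b^1$ with $\int f^2d\rho=1$, and put $Q=f^2\rho$ and $\ell=\KL(Q|\sigma)<\infty$. Define
\[
\cE_y:=\frac{\int|\nabla f|^2d\rho_y}{\int f^2d\rho_y},\qquad m(y):=\log\big(\|\xi\|_{\cL^8(\sigma_y)}\|1/\xi\|_{\cL^8(\sigma_y)}\big)\geq0 .
\]
The density $d\rho_y/d\sigma_y$ is a constant multiple of $\xi$, and $m(y)$ does not depend on that constant. We claim that
\begin{equation}\label{local}
\KL(Q_y|\sigma_y)\leq3m(y)+\frac5L\,\cE_y .
\end{equation}
If $\rho$ has curvature at most $L$, then $\rho_y$ has curvature at most $6L$. We apply the rescaled Proposition \ref{key} with $K=4L$, $\beta=1/2$ and both exponents equal to $8$. Here $c=7/5$ and $\delta=39/40$, which gives (\ref{local}).

If $\rho$ has curvature at least $-L$, then $\rho_y$ has curvature at least $4L$, and $\KL(Q_y|\rho_y)\leq\cE_y/(2L)$ by (F1). In this case (\ref{local}) follows from the first half of (\ref{compare}) with exponent $8$.

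\emph{Step 2: averaging.} The chain rule for relative entropy reads
\[
\ell=\KL(\hat Q|\hat\sigma)+\int\KL(Q_y|\sigma_y)\,d\hat Q(y).
\]
By (F3), $\KL(\hat Q|\hat\sigma)\leq(1-1/\Lambda)\ell$. Hence $\ell\leq\Lambda\int\KL(Q_y|\sigma_y)\,d\hat Q$.

Since $d\hat Q/d\hat\rho=\int f^2d\rho_y$, we have $\int\cE_y\,d\hat Q=\cE(f)$. Since $p\geq8$, the inequalities of Jensen and Cauchy--Schwarz give $\int e^{pm(y)/2}d\hat\sigma\leq e^{pm/2}$. By (\ref{gibbs}), it follows that $\int m(y)\,d\hat Q\leq2\ell/p+m$. Integrating (\ref{local}), we find
\[
\ell\leq\Lambda\Big(\frac{6\ell}p+3m+\frac5L\,\cE(f)\Big).
\]
As $6\Lambda/p\leq1/2$, we conclude that $\ell\leq60C_0\,\cE(f)+36\kappa m$.

\emph{Step 3: inequality (\ref{cheeger}) for $\sigma$.} This is an inequality of Buser--Ledoux type, and we include a short proof. Let $X\sim\sigma$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Applying (F1) to each $\sigma_y$ gives
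\[
\E|f(X)-f(X')|\leq\sqrt{\frac\pi{2L}}\int|\nabla f|\,d\sigma .
\]
Next apply (F3) to $(1+\varepsilon\varphi)\sigma$, with $\varphi$ bounded and centered, and let $\varepsilon\to0$. This yields $\E\,\mathrm{Var}(\varphi(X)|Y)\geq\mathrm{Var}_\sigma(\varphi)/\Lambda$. For a Borel set $S$ we deduce
\[
\E|\mathbf 1_S(X)-\mathbf 1_S(X')|=2\,\E\,\mathrm{Var}(\mathbf 1_S(X)|Y)\geq\frac1\Lambda\min\{\sigma(S),1-\sigma(S)\}.
\]
Integrating over the level sets of $f$ proves (\ref{cheeger}) with $\Theta^2=\pi\Lambda^2/(2L)\leq57\kappa C_0$.

Proposition \ref{tight}, with $A_1=60C_0$ and $A_2=36\kappa m$, now gives the stated bound.
\end{proof}

\subsection{Sharpness of the assumptions}

Our one-dimensional counterexamples all come from the following family.

\begin{lemma}\label{example}
Let $1\leq\theta\leq L$ and $x_k=2^{k^2}$. Define on $\R$
\[
g_0(x)=e^{-\theta x^2/2}\cosh x,\qquad g_k(x)=2^{-k}\exp\Big(-\frac\theta2x_k^2-\frac L2(x-x_k)^2\Big),\quad k\geq1 .
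\]
The probability measure $\rho$ with Lebesgue density proportional to $g=\sum_{k\geq0}g_k$ has curvature at most $L$, and $\CLS(\rho)=\infty$.
\end{lemma}

\begin{proof}
Each $e^{Lx^2/2}g_k$ is log-convex, which gives the curvature bound.

Let $I_k$ be the interval of points $x=x_k+s$ with $x_{k-1}+1\leq s\leq x_{k-1}+2$. For $k\geq2$ and $x\in I_k$ we have
\begin{align*}
\log(g_0/g_k)&\leq k+x_k+s-x_ks+\tfrac L2s^2,\\
\log(g_j/g_k)&\leq k+L(x_k-x_j)(x_j-s)\leq k-(x_k-x_{k-1}),\qquad1\leq j<k,\\
\log\Big(\sum_{j>k}g_j/g_k\Big)&\leq-\tfrac12(x_{k+1}^2-x_k^2)+\tfrac L2s^2 .
\end{align*}
Since $s\geq2$ and $s=o(x_k)$, it follows that $g_k\leq g\leq2g_k$ on $I_k$ for large $k$.

Let $\phi_k$ be a translate of a fixed smooth function with $\int\phi_k^2dx=1$, supported in $I_k$, and put $f_k=\phi_k/\sqrt{g_k}$. Then
\[
\int f_k^2\,g\,dx\geq1,\qquad\int(f_k')^2g\,dx\leq2\int\Big(\phi_k'+\frac L2(x-x_k)\phi_k\Big)^2dx=O(x_{k-1}^2).
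\]
Because $f_k$ is supported in $I_k$,
\[
\frac{\Ent_\rho(f_k^2)}{\int f_k^2d\rho}\geq\log\frac1{\rho(I_k)}\geq\frac{x_k^2}2-O(1).
\]
As $x_k/x_{k-1}\to\infty$, inequality (\ref{lsi}) fails for every constant.
\end{proof}

\begin{proposition}\label{sharp}
Let $n=1$, $\sigma=\gamma$, $K=1$, $L\geq1$, $p>1$ and $q\geq1$. If the condition in Theorem \ref{main}(i) fails, there is a probability measure $\rho=\xi\gamma$ with curvature at most $L$, $\xi\in\cL^p(\gamma)$ and $\CLS(\rho)=\infty$. If the condition in (ii) fails as well, $\rho$ can be chosen with $1/\xi\in\cL^q(\gamma)$.
\end{proposition}

\begin{proof}
Put $a=1/p$ and $\beta=L-1$. Take $b=\beta$ for the first claim, and $b=\min\{\beta,1/q\}$ for the second. In both cases the number $\delta=(1-a)^2/(\beta+a)-a-b$ is at most $0$.

Use Lemma \ref{example} with $\theta=1+b$, so that $\xi$ is a multiple of $e^{x^2/2}g$. For $k\geq1$ and $x=x_k(1+s)$,
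\[
\log(2^kg_k)+\frac{1-a}2x^2=\frac{x_k^2}2\Big(-(a+b)+2(1-a)s-(\beta+a)s^2\Big).
\]
The maximum of the right-hand side is $\delta x_k^2/2$. Therefore
\[
\big\|2^ke^{x^2/2}g_k\big\|_p^p=(1+p\beta)^{-1/2}e^{p\delta x_k^2/2}\leq1 .
\]
Since also $e^{x^2/2}g_0\in\cL^p(\gamma)$, we get $\xi\in\cL^p(\gamma)$. Finally, $1/\xi$ is at most a multiple of $e^{bx^2/2}/\cosh x$, which belongs to $\cL^q(\gamma)$ when $qb\leq1$.
\end{proof}

By Remark \ref{special} and Proposition \ref{sharp}, the exponent $72\kappa$ in Theorem \ref{general} cannot be replaced by $2\kappa$ for any $\kappa\geq2$.

We next show that the $\cL^p$ hypothesis cannot be traded for concentration. This is in contrast with the situation under a lower curvature bound \cite{Milman}.

\begin{proposition}\label{conc}
For every integer $\omega\geq2$ there is a probability measure $\rho$ on $\R^n$, $n=\omega^8$, with curvature at most $1+4/\omega$, such that every $1$-Lipschitz function $f$ satisfies
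\[
\rho\Big(f\geq\int f\,d\rho+4+s\Big)\leq\exp\Big(-\frac{1-\omega^{-3}}{1+\omega^{-3}}\cdot\frac{s^2}2\Big),\qquad s\geq0 .
\]
The Poincar\'e constants of these measures tend to infinity with $\omega$.
\end{proposition}

\begin{proof}
Let $\varphi$ be the standard normal density on $\R$ and let $\varepsilon=\omega^{-3}$. Put
\[
\lambda_\tau=(1+\tau\sin\omega x)\varphi(x)\,dx\quad(|\tau|\leq\varepsilon),\qquad\rho=\tfrac12\big(\lambda_\varepsilon^{\otimes n}+\lambda_{-\varepsilon}^{\otimes n}\big).
\]
The second derivative of $\log(1\pm\varepsilon\sin\omega x)$ is at least $-4/\omega$, which gives the curvature bound.

An integration by parts shows that
\[
\Big|\int_{-\infty}^x\sin(\omega y)\varphi(y)\,dy\Big|\leq\frac{2\varphi(x)}\omega ;
\]
for $x>0$ one uses that the integral over $\R$ vanishes. Hence each quantile of $\lambda_\tau$ moves with speed at most $4/\omega$ as $\tau$ varies. The two product measures can therefore be coupled at distance at most $8\varepsilon\sqrt n/\omega=8$, and their means of $f$ are within $4$ of $\int f\,d\rho$. By the Holley--Stroock principle and tensorization, each of them has $\CLS\leq(1+\varepsilon)/(1-\varepsilon)$. Herbst's argument then gives the concentration inequality.

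Now let $S=n^{-1/2}\sum_i\sin(\omega x_i)$, so that $|\nabla S|\leq\omega$. Its mean under $\lambda_{\pm\varepsilon}^{\otimes n}$ is $\pm\omega(1-e^{-2\omega^2})/2$, which exceeds $\omega/3$ in absolute value. Hoeffding's inequality gives $\rho(|S|\leq\omega/6)\leq e^{-\omega^2/72}$. Take an odd $C^1$ function $\chi$ with $\chi=1$ on $[1,\infty)$ and $|\chi'|\leq2$. The function $\chi(6S/\omega)$ has mean zero by symmetry, variance at least $1-e^{-\omega^2/72}$, and energy at most $144e^{-\omega^2/72}$.
\end{proof}

\subsection{Abstract Wiener spaces}

Let $(W,H,\mu)$ be an abstract Wiener space. We denote by $D$ the Malliavin gradient, by $\mathbb D^{1,s}$ the corresponding Sobolev spaces and by $P_t$ the Ornstein--Uhlenbeck semigroup \cite{Bogachev}. Norms now refer to $\mu$. For a probability measure $\rho=\xi\mu$ with $\xi\in\cL^p(\mu)$, we consider the inequality
\begin{equation}\label{wiener}
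\Ent_\rho(f^2)\leq2C\int_W\|Df\|_H^2\,d\rho,\qquad f\in\mathbb D^{1,2p'} .
\end{equation}

Let $e_1,\dots,e_n\in W^*$ be orthonormal in $H$. The law of $(\langle w,e_j\rangle)_{j\leq n}$ under $\rho$ is $\xi_n\gamma$, where $\xi_n$ is a conditional expectation of $\xi$. Jensen's inequality gives $\|\xi_n\|_p\leq\|\xi\|_p$ and $\|1/\xi_n\|_q\leq\|1/\xi\|_q$.

If all these marginals satisfy $\CLS\leq C$, then (\ref{wiener}) holds. Indeed, smooth cylindrical functions are dense in $\mathbb D^{1,2p'}$. By H\"older's inequality, convergence in that space implies convergence of $f$ and $Df$ in $\cL^2(\rho)$. The entropy is handled by Fatou's lemma.

\begin{corollary}\label{convex}
Let $\rho=\xi\mu$ be a probability measure with $\xi\in\cL^p(\mu)$, $p>1$. Suppose that, for some $\beta\geq0$ and every $h\in H$,
\begin{equation}\label{midpoint}
\xi(w)^2\leq e^{\beta\|h\|_H^2}\,\xi(w+h)\,\xi(w-h)\qquad\text{for $\mu$-almost every }w .
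\end{equation}
Assume either that $p(1-\beta)>2$, or that $1/\xi\in\cL^q(\mu)$ with $q\geq1$ and $(\frac1p+\frac1q)(\beta+\frac1p)<(1-\frac1p)^2$. Then (\ref{wiener}) holds, with $C$ given by the corresponding bound of Theorem \ref{main} for $K=1$ and $L=1+\beta$.
\end{corollary}

\begin{proof}
For $t>0$ the function $P_t\xi_n$ is smooth and positive on $\R^n$. By (\ref{midpoint}) and the Cauchy--Schwarz inequality, it satisfies (\ref{midpoint}) at every point. Hence $(P_t\xi_n)\gamma$ has curvature at most $1+\beta$. Applying $P_t$ does not increase either of the two norms, again by Jensen's inequality. We apply Theorem \ref{main} with $\sigma=\gamma$ and let $t\to0$, using that $P_t\xi_n\to\xi_n$ in $\cL^1(\gamma)$.
\end{proof}

We return to the measures of \cite{DLS}. The hypothesis there is that $\xi=P_tg$ with $g\in\cL^2(\mu)$ and $e^{2t}=2/(1+\alpha)$. For $\alpha\in\,]0,1[$, Nelson's theorem \cite{Nelson} places $\xi$ in $\cL^p(\mu)$ with $p=\frac{3+\alpha}{1+\alpha}>2$. Then $2p'=3+\alpha$, so the space of test functions in (\ref{wiener}) is the one used in \cite{DLS}.

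\begin{corollary}
If $\rho=\mu\star\nu$ has a density $\xi\in\cL^p(\mu)$ with $p>2$, then $\rho$ satisfies (\ref{wiener}), and hence the inequalities (\ref{beckner}), with $C=C_p\|\xi\|_p^{C_p}$. The constant $C_p$ depends only on $p$.
\end{corollary}

\begin{proof}
The marginals are convolutions with $\gamma$, so they have curvature at most $1$. Apply Theorem \ref{main}(i).
\end{proof}

Our last result concerns arbitrary densities. Nelson's theorem describes how the Ornstein--Uhlenbeck flow improves their integrability. We find the time after which the flow also gives them a logarithmic Sobolev inequality of their own.

\begin{corollary}\label{ou}
Let $r>1$ and $t>0$.
\begin{itemize}
\item[(i)] Suppose that $e^{2t}>1+r'$, and put $p=1+(r-1)e^{2t}$. For every probability density $g\in\cL^r(\mu)$, the measure $\rho=(P_tg)\mu$ satisfies (\ref{wiener}) with $C=C_{r,t}\|g\|_r^{C_{r,t}}$. The constant $C_{r,t}$ depends only on $r$ and $t$.
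\item[(ii)] If $e^{2t}<1+r'$, there is a probability density $g\in\cL^r(\R,\gamma)$ with $\CLS((P_tg)\gamma)=\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The measure $\rho$ is the law of $e^{-t}Z+\sqrt{1-e^{-2t}}\,G$, with independent $Z\sim g\mu$ and $G\sim\mu$. Its marginals therefore have curvature at most $L=e^{2t}/(e^{2t}-1)$. Nelson's theorem gives $\|P_tg\|_p\leq\|g\|_r$. The condition $L<2(1-1/p)$ is equivalent to $(r-1)e^{2t}>2r-1$, that is, to $e^{2t}>1+r'$. Theorem \ref{main}(i) applies.

(ii) Choose $\tau\in\,]0,1]$ with $e^{2t}-1+2\tau\leq r'$, and put $s=1-e^{-2t}(1-\tau)\leq1$. Let $\rho$ be the measure of Lemma \ref{example} with $\theta=L=1/s$. It is a mixture of the laws $N(\pm s,s)$ and $N(x_k,s)$, $k\geq1$, where the weight of $N(x_k,s)$ is proportional to $2^{-k}e^{-x_k^2/2s}$.

At time $t$ the flow sends $N(e^ty,\tau)$ to $N(y,s)$. Hence $\rho=(P_tg)\gamma$, where $g\gamma$ is the corresponding mixture of the laws $N(e^ty,\tau)$. The density of $N(e^ty,\tau)$ with respect to $\gamma$ has $\cL^r$ norm
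\[
C_{r,\tau}\exp\Big(\frac{e^{2t}y^2}{2(r'-\tau)}\Big)\leq C_{r,\tau}\,e^{y^2/2s},
\]
where the inequality comes from our choice of $\tau$. Summing over the components shows that $g\in\cL^r(\gamma)$.
\end{proof}

\begin{remark}
Since $1+r'=(2r-1)/(r-1)$, the threshold in Corollary \ref{ou} is the time $\frac12\log\frac{2r-1}{r-1}$. We do not decide what happens exactly at that time. Letting $r\to\infty$ shows that every bounded probability density acquires a logarithmic Sobolev inequality after time $\frac12\log2$.
\end{remark}

\end{document}
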